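# Dual Variable Metric Algorithms without the Secant Equation: A Sharp Rate and a Gap between Primal and Dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's dual algorithm for nonlinear programming updates an estimate of the inverse Hessian of the Lagrangian. His primal algorithm updates the Hessian itself by the dual formula. We ask whether such partners are equally fast, for the updates on the segment from BFGS to a simpler formula of Han's that violates the secant equation. The analysis is local. It assumes unit steps, a good starting point and matrix, Lipschitz second derivatives, independent active gradients, strict complementarity, and a positive definite Hessian of the Lagrangian.

The primal algorithm always multiplies the error by at most $e^{-ck^2}$ in $k$ steps. So does the dual algorithm if the update is BFGS, if no constraint is active, or if there is at most one degree of freedom. In all other cases its worst-case factor lies between $(c/k)^k$ and $(C/k)^k$. On quadratic programs in these cases we also construct single runs whose error ratios decay only like a power of $k$.

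## 1. Introduction

Han [8] solves a nonlinear program through a sequence of quadratic programs in the multipliers, each built on an estimate $A$ of the inverse Hessian of the Lagrangian. In the companion primal algorithm [9] the subproblem is posed in the original variables and uses an estimate $B$ of the Hessian. Han observed that the updates suited to the two algorithms correspond under Fletcher's duality [6], which interchanges $A$ with $B$ and the step $s$ with the gradient difference $y$. The two convergence theories run in parallel, although neither implies the other.

Among the updates which Han lists as superlinearly convergent is

$$\bar A=A+\frac{(s-Ay)s^T+s(s-Ay)^T}{2s^Ty},\tag{1.1}$$

his formula (5.13). Unlike BFGS, it does not satisfy the secant equation $\bar Ay=s$.

Superlinear convergence is too coarse a property to distinguish these methods, so we ask a quantitative question. *Do an update and its Fletcher dual make the dual and primal algorithms equally fast?* We answer it for a family with parameter $\beta\in[0,\frac12]$, where $\beta=0$ is BFGS and $\beta=\frac12$ is (1.1). Let $m$ be the number of active constraints and $d=n-m$ the number of degrees of freedom. Under the local hypotheses of Han's theorem on BFGS, the worst-case error factor after $k$ steps is as follows.

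| | primal algorithm | dual algorithm |
|---|---|---|
| $\beta=0$, or $m=0$, or $d\le1$ | at most $e^{-ck^2}$ | at most $e^{-ck^2}$ |
| $\beta>0$, $m\ge1$ and $d\ge2$ | at most $e^{-ck^2}$ | between $(c/k)^k$ and $(C/k)^k$ |

The second row is the main result, and it holds for each individual problem. To gain $D$ digits, the primal algorithm needs $O(\sqrt D)$ steps, while the dual needs order $D/\log D$ steps in the worst case. One linear constraint and an arbitrarily small $\beta>0$ suffice to open this gap.

On the quadratic programs of the second row there are single runs whose ratio of successive errors is asymptotic to a positive multiple of $k^{-1-\beta}$. For $n=3$ and $\beta\le0.3$ their starting data include an open set.

The closest earlier rates concern unconstrained problems. Rodomanov and Nesterov [16] and Jin and Mokhtari [11] obtained bounds of the form $(C/k)^{k/2}$ for BFGS and DFP. Jiang, Jin and Mokhtari [10] obtained a global bound of this form with an online gradient update that does not impose the secant equation. Jin and Yu [12] give explicit global rates for a BFGS-type method with linear equality constraints. Bounds of the form $e^{-ck^2}$ were obtained in [15, 17] by choosing the curvature pairs specially. In the opposite direction, Liu, Li and Wen [13] show that BFGS with exact line search can have Q-order one. We know of no earlier sharp rate for (1.1), and of no earlier comparison of the two algorithms at this scale. Our bounds are local, and their constants are not optimized.

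We use several established ideas: bounded deterioration [2], the projected error formula of Boggs, Tolle and Wang [1], determinant potentials [3, 16], and the study of the error matrix as a perturbed matrix recursion [7].

Section 2 defines the algorithms. Section 3 proves local convergence and the bound $(C/k)^k$, and Section 4 proves the bound $e^{-ck^2}$. Section 5 constructs the slow runs and states the main theorem. Section 6 contains comments.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive constants which may change from line to line but do not depend on $k$ or on the run.

## 2. Algorithms

Consider the problem

$$\text{(P)}\qquad\min_{x\in R^n}f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,$$

with Lagrangian $L(x,\lambda,\mu)=f(x)+\lambda^Tg(x)+\mu^Th(x)$. The following assumption is in force throughout.

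**Assumption A.** The triple $(x^*,\lambda^*,\mu^*)$ satisfies the Kuhn–Tucker conditions, and

(a) $f$, $g$ and $h$ have Lipschitz second derivatives near $x^*$;

(b) the gradients of the $m$ active constraints, equalities included, are linearly independent, and every active inequality has a positive multiplier;

(c) $H=\nabla_{xx}L(x^*,\lambda^*,\mu^*)$ is positive definite. □

Let $T$ be the subspace orthogonal to the active gradients at $x^*$. Its dimension is $d=n-m$, and $\Pi$ denotes the orthogonal projector onto it.

The primal subproblem at $x$ is

$$\min_s\ \nabla f^Ts+\tfrac12s^TBs\quad\text{s.t.}\quad g+\nabla g^Ts\le0,\quad h+\nabla h^Ts=0.\tag{2.1}$$

The dual subproblem is

$$\min_{\lambda\ge0,\ \mu}\ \tfrac12\nabla_xL(x,\lambda,\mu)^TA\,\nabla_xL(x,\lambda,\mu)-\lambda^Tg-\mu^Th,\tag{2.2}$$

and its solution defines the step $s=-A\nabla_xL(x,\lambda,\mu)$. When $B=A^{-1}$ is symmetric and positive definite, the two subproblems give the same step and multipliers.

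Fix $\beta\in[0,\frac12]$. With $r=s-Ay$, put

$$\Phi(A,s,y)=A+(1-\beta)\frac{rs^T+sr^T}{s^Ty}-(1-2\beta)\frac{(y^Tr)\,ss^T}{(s^Ty)^2}.\tag{2.3}$$

The matrix $\bar A=\Phi(A,s,y)$ satisfies

$$\bar Ay-s=-\beta\Big(r-\frac{y^Tr}{y^Ts}\,s\Big).$$

Thus every member of the family obeys the weak secant equation $y^T\bar Ay=y^Ts$ of [5], and $\beta$ measures the violation of the full one. Powell's procedure of alternating a rank-one secant correction with symmetrization [4, 14] gives (2.3) with $\beta=2^{-j}$ if it is stopped after $j$ rounds.

**Algorithm D($\beta$).**

Step 1. Choose $x^0$ and a symmetric matrix $A_0$. Set $k=0$.

Step 2. Solve (2.2) at $x^k$ with $A_k$, obtaining $\lambda^{k+1}$, $\mu^{k+1}$ and $s^k$. Stop if $s^k=0$. Otherwise put $x^{k+1}=x^k+s^k$.

Step 3. Put $y^k=\nabla_xL(x^{k+1},\lambda^{k+1},\mu^{k+1})-\nabla_xL(x^k,\lambda^{k+1},\mu^{k+1})$ and $A_{k+1}=\Phi(A_k,s^k,y^k)$. Increase $k$ and return to Step 2. □

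**Algorithm P($\beta$).** Proceed in the same way, with subproblem (2.1) and the update $B_{k+1}=\Phi(B_k,y^k,s^k)$. □

D(0) is Algorithm D1 of [8], and P(0) is the DFP algorithm of [9]. Both families are invariant under affine changes of variables. We therefore assume that

$$x^*=0,\qquad H=I,$$

and take all norms in these coordinates. We write $E_k=B_k-I$ for P($\beta$). For D($\beta$) we write $E_k=A_k-I$ and $B_k=A_k^{-1}$.

**Definition 2.1.** A $\delta$-*run* is a run with $0<\|x^0\|\le\delta$ and $\|E_0\|_F\le\delta$. The *worst-case factor* $W_k$ is the supremum of $\|x^k\|/\|x^0\|$ over all $\delta$-runs. A run which reaches $x^*$ is regarded as remaining there. □

We also write $\theta_k=\|x^{k+1}\|/\|x^k\|$ as long as $x^k\ne0$.

## 3. Convergence Theorems

For a unit vector $u$ and a symmetric matrix $E$, define

$$\Lambda_u=I-(1-\beta)uu^T,\qquad U(E,u)=\Lambda_uE\Lambda_u-\beta^2(u^TEu)uu^T.\tag{3.1}$$

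In an orthonormal basis beginning with $u$, the map $U$ sets the first diagonal entry to zero and multiplies the rest of the first row and column by $\beta$. It changes nothing else, so $\|U(E,u)\|_F\le\|E\|_F$. Substitution in (2.3) gives $\Phi(I+E,u,u)=I+U(E,u)$.

**Lemma 3.1.** For small $\delta$, every $\delta$-run of either algorithm is well defined, with $\theta_k\le\frac12$ and $\|E_k\|_F\le C\delta$. Moreover,

$$x^{k+1}=-\Pi(B_k-I)s^k+O(\|x^k\|^2),\tag{3.2}$$

$$E_{k+1}=U\big(E_k,s^k/\|s^k\|\big)+O(\|x^k\|).\tag{3.3}$$

If (P) is a quadratic program, both remainders vanish.

*Proof.* Let $\hat g$ collect the active constraints and $\hat\lambda^*$ their multipliers. For small $x$ and symmetric $B$ with $\|B-I\|\le\frac12$, the linear system

$$Bs+\nabla f(x)+\nabla\hat g(x)\hat\lambda=0,\qquad \hat g(x)+\nabla\hat g(x)^Ts=0$$

has a uniformly bounded inverse. At $x=0$ its solution is $(0,\hat\lambda^*)$, so $s$ and $\hat\lambda-\hat\lambda^*$ are $O(\|x\|)$. The multipliers of the active inequalities therefore remain positive, and the other linearized inequalities hold strictly. Hence the system gives the unique solution and multipliers of the subproblem.

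Taylor expansion of the two equations gives

$$\Pi(Bs+x)=O(\|x\|^2),\qquad (I-\Pi)(x+s)=O(\|x\|^2),$$

which is (3.2). Also $y=s+O(\|x\|\|s\|)$. The update is unchanged when $s$ and $y$ are divided by $\|s\|$, and it is smooth where $s^Ty\neq0$. This proves (3.3). For a quadratic program these expansions are exact.

By (3.2), $\theta_k\le C(\|E_k\|+\|x^k\|)$. By (3.3), $\|E_k\|_F\le\delta+C\sum_{j<k}\|x^j\|$. The remaining assertions follow by induction. □

In particular $\frac12\|x^k\|\le\|s^k\|\le\frac32\|x^k\|$. The error in $(\lambda^{k+1},\mu^{k+1})$ is $O(\|x^k\|)$, so our upper bounds carry over to the multipliers.

**Theorem 3.2.** For small $\delta$, every $\delta$-run of D($\beta$) satisfies $\sum_k\theta_k\le C$. Consequently $W_k\le(C/k)^k$.

*Proof.* Let $u^k=s^k/\|s^k\|$. Define $R_0=\delta I$ and

$$\sigma_k=(u^k)^TR_ku^k,\qquad R_{k+1}=\Lambda_{u^k}R_k\Lambda_{u^k}+\beta^2\sigma_ku^k(u^k)^T+C\|x^k\|I,$$

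where $C$ is the constant in (3.3). By induction, $-R_k\preceq E_k\preceq R_k$. Also

$$\operatorname{tr}R_{k+1}=\operatorname{tr}R_k-(1-2\beta^2)\sigma_k+Cn\|x^k\|.$$

Hence $\sum\sigma_k\le C\delta$, and $\|R_k\|\le1$ for small $\delta$.

Write $|\xi|_k=(\xi^TR_k\xi)^{1/2}$. Then

$$|\zeta^TE_k\xi|\le|\zeta|_k|\xi|_k,\qquad\|E_k\xi\|\le|\xi|_k\le\|\xi\|.$$

For a unit vector $\xi$ we also have

$$|\xi|_k\le|\Lambda_{u^k}\xi|_k+\sqrt{\sigma_k}\le|\xi|_{k+1}+\sqrt{\sigma_k}.\tag{3.4}$$

Since $B_k-I=-B_kE_k$, formula (3.2) says that $x^{k+1}=t+O(\|x^k\|^2)$, where $t=\Pi B_kE_ks^k$. In particular,

$$\theta_k\le C(\sqrt{\sigma_k}+\|x^k\|).\tag{3.5}$$

Suppose that $\theta_k>\|x^k\|^{1/2}$. Then $t\ne0$, and with $e=t/\|t\|$,

$$\|t\|=e^TB_kE_ks^k\le|B_ke|_k\sqrt{\sigma_k}\,\|s^k\|\le3|e|_k\sqrt{\sigma_k}\,\|s^k\|.$$

The last inequality uses $B_ke=e-B_kE_ke$ and $\|B_k\|\le2$. Because $s^{k+1}=x^{k+2}-x^{k+1}$, we have $e=-u^{k+1}+O(\theta_{k+1}+\|x^k\|^{1/2})$. Thus (3.4) and (3.5) give

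$$|e|_k\le C\big(\sqrt{\sigma_k}+\sqrt{\sigma_{k+1}}+\|x^k\|^{1/2}\big).$$

It follows that

$$\theta_k\le C\big(\sigma_k+\sigma_{k+1}+\|x^k\|^{1/2}\big).$$

For all other $k$ we have $\theta_k\le\|x^k\|^{1/2}$. Summation proves the first assertion. The second follows from the arithmetic-geometric mean inequality. □

## 4. A Faster Rate of Convergence

Partition vectors and matrices according to $R^n=T\oplus T^\perp$, with subscripts $T$ and $N$. For P($\beta$) put

$$G_k=(B_k)_{TT}-I,\qquad K_k=0.$$

For D($\beta$) put

$$K_k=(A_k)_{TN}(A_k)_{NN}^{-1}(A_k)_{NT},\qquad G_k=(A_k)_{TT}-K_k-I=(B_k)_{TT}^{-1}-I,$$

with $K_k=0$ if $m=0$. Thus $G_k$ is the error in the reduced Hessian or in its inverse.

From now on $u^k$ denotes $s_T^k/\|s_T^k\|$. Given $(G,K,u)$, define

$$\bar G=U(G,u)-\beta^2(u^TKu)uu^T,\qquad\bar K=\Lambda_uK\Lambda_u.\tag{4.1}$$

Let $\bar u$ be the unit vector along

$$(I+\bar G)^{-1}Gu\quad\text{for P}(\beta),\qquad(I+\bar G)(I+G)^{-1}Gu\quad\text{for D}(\beta).\tag{4.2}$$

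Call step $k$ *ordinary* if $\|x^{k+1}\|>\|x^k\|^{5/4}$. When $d=0$ and $\delta$ is small, (3.2) shows that no step is ordinary.

**Lemma 4.1.** Let $\delta$ be small, and let steps $k-1$ and $k$ of a $\delta$-run be ordinary. Then $0<\theta_k\le C\|G_ku^k\|$ and

$$(G_{k+1},K_{k+1},\pm u^{k+1})=(\bar G_k,\bar K_k,\bar u^k)+O(\|x^k\|^{1/3}).\tag{4.3}$$

For a quadratic program, (4.3) holds without remainder at every step with $x^k\in T$ and $x^{k+1}\ne0$.

*Proof.* By (3.2), $s^k_N=O(\|x^{k-1}\|^2)=O(\|x^k\|^{8/5})$. Hence $E_{k+1}=U(E_k,u^k)+O(\|x^k\|^{3/5})$.

For $u\in T$, the map $U(\cdot,u)$ replaces $E_{TT}$ by $U(E_{TT},u)$ and $E_{TN}$ by $\Lambda_uE_{TN}$, and it fixes $E_{NN}$. This gives (4.1) in the primal case. In the dual case $K$ becomes $\Lambda_uK\Lambda_u$, and $G$ becomes

$$U(G+K,u)-\Lambda_uK\Lambda_u=U(G,u)-\beta^2(u^TKu)uu^T.$$

Since $G$ and $K$ are smooth functions of $E$, the first two components of (4.3) follow.

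Next, $s_N^{k+1}=O(\|x^k\|^2)$. Formula (3.2) at steps $k$ and $k+1$ yields

$$x_T^{k+1}=\big(I-(B_k)_{TT}\big)s_T^k+O(\|x^k\|^{8/5}),\qquad(B_{k+1})_{TT}\,s_T^{k+1}=-x_T^{k+1}+O(\|x^k\|^2).$$

As $\|x^{k+1}\|>\|x^k\|^{5/4}$, the relative errors here are $O(\|x^k\|^{7/20})$. This proves the bound on $\theta_k$ and the last component of (4.3). For a quadratic program with $x^k\in T$, all the remainders vanish. □

The last term in the formula for $\bar G$ is what separates the two algorithms. Through it, the off-diagonal block of $A$ feeds new error into the reduced matrix. We first treat the case in which this term is absent.

**Lemma 4.2.** For $d\ge2$ there are $\delta_1>0$, $c_1\in(0,\frac1{20}]$ and $M_1$ with the following property. Let $M\ge M_1$ and $\varepsilon=e^{-c_1M}$. Suppose that symmetric $d\times d$ matrices $G_j$ and unit vectors $u^j$ satisfy, for $0\le j<M$,

$$\|G_j\|_F\le\delta_1,\qquad G_ju^j\ne0,\qquad\|G_{j+1}-\bar G_j\|+\|u^{j+1}\mp\bar u^j\|\le\varepsilon^4.$$

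Here $\bar G_j=U(G_j,u^j)$, and $\bar u^j$ is given by either formula in (4.2). Then $\|G_ju^j\|\le\varepsilon$ for at least $M/(4(d+2))$ indices $j<M$.

*Proof.* Fix $j$ and omit it from the notation. Put $\rho=\|Gu\|$ and write

$$Gu=au+bw,\qquad Gw=bu+z,$$

where $b\ge0$, $w$ is a unit vector orthogonal to $u$, and $z\perp u$. Then

$$\bar Gu=\beta bw,\qquad\bar Gw=\beta bu+z,$$

and $\bar G$ agrees with $G$ on $\{u,w\}^\perp$.

In both cases of (4.2) we can write $\bar u=S\xi/\|S\xi\|$, where:

- $S$ commutes with $\bar G$, and $\|S-I\|\le2\delta_1$;
- $\xi=u\cos\varphi+w\sin\varphi$ is the unit vector along $a'u+bw$, with $a'=a+O(\rho^2)$.

In the primal case take $S=(I+\bar G)^{-1}$ and $a'=a$. In the dual case take $S=I$. Indeed, with $\zeta=(I+G)^{-1}Gu$, the vector $Gu+(\bar G-G)\zeta$ lies in the span of $u$ and $w$, with coordinates $a+O(\rho^2)$ and $b(1+O(\rho))$. For small $\delta_1$ it follows that

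$$b/(2\rho)\le\sin\varphi\le2b/\rho.\tag{4.4}$$

Put $\alpha=1/(13d)$. Call an index *small* if $\rho\le\varepsilon$. Otherwise call it *turning* if $b\ge\alpha\rho$, and *straight* if $b<\alpha\rho$.

*There are few turning indices.* Define

$$\Psi(G,u)=\log\det\big(I+\varepsilon^{-2}G(I-uu^T)G\big)\ge0.$$

The determinant formula for a rank-one change gives

$$\Psi(G,u)=\log\det(I+\varepsilon^{-2}G^2)+\log u^T(I+\varepsilon^{-2}G^2)^{-1}u.$$

Since $S$ commutes with $\bar G$, this shows that $\Psi(\bar G,\bar u)\le\Psi(\bar G,\xi)+C\delta_1$.

Let $\Sigma=I+\varepsilon^{-2}G(I-uu^T-ww^T)G$ and $|v|_*^2=v^T\Sigma^{-1}v$. The matrix $\Sigma$ is unchanged when $G$ is replaced by $\bar G$. It satisfies $\Sigma u=u$ and $\Sigma\succeq I$. With $\xi^\perp=w\cos\varphi-u\sin\varphi$,

$$\Psi(\bar G,\xi)-\Psi(G,u)=\log\frac{\varepsilon^2+|\bar G\xi^\perp|_*^2}{\varepsilon^2+|Gw|_*^2}.$$

Here $|Gw|_*^2=b^2+|z|_*^2$. Using $\beta\le\frac12$ and the Cauchy–Schwarz inequality,

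$$\begin{aligned}|\bar G\xi^\perp|_*^2&\le\tfrac14b^2\cos^2\varphi+\big(\tfrac12b\sin\varphi+|z|_*|\cos\varphi|\big)^2\\&\le\tfrac14b^2\cos^2\varphi+\big(\tfrac12b^2+|z|_*^2\big)\big(1-\tfrac12\sin^2\varphi\big)\\&\le\big(1-\tfrac12\sin^2\varphi\big)|Gw|_*^2.\end{aligned}$$

A perturbation of size $\varepsilon^4$ changes $\Psi$ by $O(\varepsilon^2)$. By (4.4), therefore,

$$\Psi(G_{j+1},u^{j+1})\le\Psi(G_j,u^j)-\frac{b^2}{8\rho^2}\,\frac{b^2}{\varepsilon^2+b^2}+C(\delta_1+\varepsilon^2).$$

At a turning index the subtracted term is at least $\alpha^4/16$. Initially $\Psi\le3dc_1M$, provided $M$ is large. Choose $c_1$ and $\delta_1$ small, and then $M_1$ large. At most $M/(2(d+2))$ indices are then turning.

*There are no $d+2$ consecutive straight indices.* Suppose that $j$ and $j+1$ are straight. Then

$$\|G_{j+1}u^{j+1}-a_{j+1}u^{j+1}\|<\alpha\rho_{j+1}.$$

Remove the perturbations, which are negligible because $\rho_{j+1}>\varepsilon$, and apply $S^{-1}$. This gives

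$$\|\bar G\xi-a_{j+1}\xi\|\le3\alpha\rho_{j+1},\qquad\bar G\xi=\beta b\sin\varphi\;u+(\beta b\cos\varphi\;w+\sin\varphi\;z).$$

We have $\sin\varphi\le2\alpha$ and $|a_{j+1}|\ge(1-\alpha^2)^{1/2}\rho_{j+1}$. The component along $u$ therefore yields

$$\rho_{j+1}\le2\beta b\sin\varphi\le4\beta\alpha^2\rho_j.\tag{4.5}$$

In particular $\beta b>0$. The component orthogonal to $u$ yields

$$\|\beta b\cos\varphi\;w+\sin\varphi\;z\|\le5\alpha\rho_{j+1}\le\beta b\sin\varphi.$$

Since $b\cot\varphi=a'$, this says that $\|z+\beta a'w\|\le\beta b$. Using $\varepsilon^4\le\rho_{j+1}$ and (4.5), we obtain

$$\|G_{j+1}w^j+\beta a_j'w^j\|\le3\beta\alpha\rho_j,\qquad\tfrac12\rho_j\le|a_j'|\le2\rho_j.\tag{4.6}$$

Now take $d+2$ consecutive straight indices, and let $j<l$ be among the first $d+1$. Along these indices $\|G_{i+1}-G_i\|\le2\rho_i$, and $\rho_i$ at least halves at each step. By (4.6), $\|G_{l+1}w^l\|\le2\rho_l$. Hence

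$$\|G_{j+1}w^l\|\le6\rho_{j+1}\le3\beta\alpha\rho_j.$$

Take the inner product of the vector in (4.6) with $w^l$ and use the symmetry of $G_{j+1}$. The result is $|(w^l)^Tw^j|\le12\alpha<1/d$. Thus $d+1$ unit vectors in $R^d$ have a strictly diagonally dominant Gram matrix, which is impossible.

At least $\lfloor M/(d+2)\rfloor$ indices are therefore small or turning, and the lemma follows. □

**Theorem 4.3.** For small $\delta$, Algorithm P($\beta$) satisfies $W_k\le e^{-ck^2}$. The same holds for D($\beta$) if $\beta=0$, or $m=0$, or $d\le1$.

*Proof.* Put $\ell_k=\log(\|x^0\|/\|x^k\|)$. This sequence increases, and $\ell_k\ge k\log2$. Let $k$ be large, and consider steps $k,\dots,2k-1$. We may assume that $x^{2k}\ne0$.

A step $j$ which is not ordinary has $\ell_{j+1}\ge\frac54\ell_j$. If there are seven such steps, then $\ell_{2k}\ge4\ell_k$.

Otherwise there are $M+1$ consecutive ordinary steps, where $M=\lfloor k/8\rfloor$. Lemma 4.1 applies to the last $M$ of them, with remainders at most $C2^{-k/3}$.

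If $d\ge2$, the hypotheses make the term $\beta^2u^TKu$ vanish, and the remainders are below $e^{-4c_1M}$. By Lemma 4.2, at least $M/(4(d+2))$ of these steps have $\theta_j\le Ce^{-c_1M}$.

If $d=1$, then (4.1) reads $\bar K=\beta^2K$ and $\bar G=-\beta^2K$. The last $\lfloor M/2\rfloor$ steps then have $\theta_j\le C2^{-M}$.

In all cases $\ell_{2k}\ge\min\{4\ell_k,ck^2\}$ for $k\ge k_1$, with $k_1$ independent of the run. Induction gives $\ell_k\ge ck^2$ for $k=2^ik_1$. Monotonicity and $\ell_k\ge k\log 2$ extend this to every $k$, with a smaller $c$. □

## 5. Slow Runs of the Dual Algorithm

Let $\beta>0$, and apply D($\beta$) to

$$\min_{x\in R^3}\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x_3=0.\tag{5.1}$$

For $x^k\in T$ we have

$$x^{k+1}=-G_kx^k,\qquad s^k=-(I+G_k)x^k,\tag{5.2}$$

and (4.1) and (4.2) are exact. Moreover $K=vv^T$, where $v=A_{TN}A_{NN}^{-1/2}$, and the update replaces $v$ by $\Lambda_uv$.

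We look for runs whose steps zigzag through a small angle about the line orthogonal to $v$. Such steps reduce $v$ very little, while each of them renews the error in $G$.

Complete $u$ to an orthonormal basis $(u,w)$ of $T$. In this basis write

$$v=\begin{pmatrix}p\\q\end{pmatrix},\qquad G=\beta^2p^2\begin{pmatrix}-X_1&-tX_2\\-tX_2&X_3\end{pmatrix},\qquad t=\frac pq,\quad\tau=t^2,\quad Q=q^2.$$

By (4.1), the updated quantities are

$$\bar v=\begin{pmatrix}\beta p\\q\end{pmatrix},\qquad\bar G=\beta^2p^2\begin{pmatrix}-1&-\beta tX_2\\-\beta tX_2&X_3\end{pmatrix}.$$

Write the slope of $\bar u$ as $\tan\varphi=t\Theta$. After conjugation by $\operatorname{diag}(1,t)$, the entries of $G$ and $\bar G$ are polynomials in $(X,\tau,Q)$ which vanish at $\tau=0$. Hence $\Theta$ is analytic in these variables near $\tau=0$, $X_1=1$, and

$$\Theta=X_2/X_1+O(\tau).$$

Take the next basis to be

$$u'=-(u\cos\varphi+w\sin\varphi),\qquad w'=w\cos\varphi-u\sin\varphi.$$

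With $\omega=-(\beta+\Theta)$, we have $p'=p\,\omega\cos\varphi$ and $q'=q(1-\beta\tau\Theta)\cos\varphi$. Expressing $\bar G$ in the new basis gives the exact recursion

$$\begin{aligned}X_1'&=(1+2\beta\tau X_2\Theta-\tau X_3\Theta^2)/\omega^2,\\X_2'&=\big((1+X_3)\Theta-\beta X_2(1-\tau\Theta^2)\big)(1-\beta\tau\Theta)/\omega^3,\\X_3'&=(X_3+2\beta\tau X_2\Theta-\tau\Theta^2)/\omega^2,\\\tau'&=\tau\omega^2/(1-\beta\tau\Theta)^2,\\Q'&=Q(1-\beta\tau\Theta)^2/(1+\tau\Theta^2).\end{aligned}\tag{5.3}$$

Put $\gamma=1+\beta$ and $\kappa=\gamma(1-\beta)/\beta$. When $\tau=0$, the point $X^*=(1,-\gamma,\beta)$ is fixed, with $\Theta=-\gamma$ and $\omega=1$. We use the variables

$$V=X-X^*,\qquad\eta=\tau X_3/\beta,\qquad Q.$$

The lower diagonal entry of $G$ is then $\zeta=\beta^3Q\eta$.

**Lemma 5.1.** The map $(V,\eta,Q)\mapsto(V',\eta',Q')$ is analytic near $\{0\}\times\{0\}\times[0,1]$. For $\eta\ge0$, with $\epsilon=\eta(\|V\|+\eta)$,

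$$\begin{aligned}V'&=JV+O(\|V\|^2+\eta),&\eta'&=\eta\,(1-\kappa\eta+O(\epsilon)),\\Q'&=Q\,(1-\gamma(1-\beta)\eta+O(\epsilon)),&\zeta'&=\zeta\,(1-\gamma\kappa\eta+O(\epsilon)).\end{aligned}\tag{5.4}$$

The constant matrices $J$ and $J-I$ are nonsingular, and any eigenvalues of $J$ on the unit circle are simple. If $\beta\le0.3$, all eigenvalues lie inside the unit circle.

*Proof.* By (5.3),

$$\frac{\zeta'}{\zeta}=\frac{1+\tau(2\beta X_2\Theta-\Theta^2)/X_3}{1+\tau\Theta^2}.$$

At $X^*$ the coefficient of $\tau$ is $(2\beta-1)\gamma^2/\beta-\gamma^2=-\gamma\kappa$. The corresponding coefficient for $Q'/Q$ is $2\beta\gamma-\gamma^2=-\gamma(1-\beta)$. Their difference is $-\kappa$. Since $\tau=\eta(1+O(\|V\|))$, this gives the three scalar formulas.

Differentiating the first three equations of (5.3) at $X^*$ and $\tau=0$ gives

$$J=\begin{pmatrix}2\gamma&2&0\\-2\gamma^2&-\beta-2\gamma&-\gamma\\2\beta\gamma&2\beta&1\end{pmatrix},\qquad\chi(z)=\det(zI-J)=z(z-1)(z+\beta)+2\beta\gamma.$$

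We have $\chi(0)=\chi(1)>0$ and $\chi'(-1)=5-3\beta\ne0$. Nonreal roots of a real cubic are simple. This proves the first two spectral assertions.

By the Schur–Cohn test, a real cubic $\chi=z^3+a_2z^2+a_1z+a_0$ has all its roots inside the unit circle if

$$\chi(1)>0>\chi(-1)\quad\text{and}\quad1-a_0^2>|a_0a_2-a_1|.$$

For $\beta\le0.3$ we have $\chi(-1)=2(\beta^2+2\beta-1)<0$ and $1-a_0^2>0.39$, while $|a_0a_2-a_1|=\beta-2\beta^3\le0.3$. □

**Lemma 5.2.** For every sufficiently large $k_0$ and every $Q_0\in(0,1]$, the recursion has an infinite orbit with this $Q_0$, with $\eta_0=1/(\kappa k_0)$, and with

$$\|V_k\|+\eta_k\le C/(k+k_0).$$

Along this orbit, $\zeta_k(k+k_0)^\gamma/(\zeta_0k_0^\gamma)$ stays in $[\frac12,2]$ and converges.

*Proof.* We correct an approximately invariant surface by the Lyapunov–Perron method.

For any integer $\nu\ge3$ there is a function $\Gamma(\eta,Q)=\sum_{i=1}^\nu\Gamma_i(Q)\eta^i$, with smooth coefficients, such that

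$$V=\Gamma(\eta,Q)\quad\text{implies}\quad V'-\Gamma(\eta',Q')=O(\eta^{\nu+1}).$$

Indeed, $\eta'=\eta+O(\eta^2)$ and $Q'=Q+O(\eta)$. The coefficient of $\eta^i$ in the difference is therefore $(J-I)\Gamma_i$ plus terms determined by $\Gamma_1,\dots,\Gamma_{i-1}$, and $J-I$ is invertible.

Put $\Delta=V-\Gamma(\eta,Q)$ and write $\Delta'=J\Delta+F(\Delta,\eta,Q)$. If $\|\Delta\|\le\eta$ and $\eta$ is small in terms of $\nu$, then

$$\|F\|\le C_1\eta\|\Delta\|+C_\nu\eta^{\nu+1},\tag{5.5}$$

where $C_1$ does not depend on $\nu$. To see this, note that $\|V\|\le(2+\max\|\Gamma_1\|)\eta$ and $\partial V'/\partial V=J+O(\|V\|+\eta)$. The derivative of $\Gamma(\eta',Q')$ with respect to $V$ is only $O_\nu(\eta^2)$.

Let $\mathcal S$ be the set of sequences with $\|\Delta_k\|\le(k+k_0)^{1-\nu}$. Given such a sequence, generate $\eta_k$ and $Q_k$ from their recursions, using $V_k=\Gamma(\eta_k,Q_k)+\Delta_k$. For large $k_0$, induction with (5.4) shows that $Q_k$ is positive and decreasing, and that

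$$\tfrac12\kappa\le1/\eta_{k+1}-1/\eta_k\le2\kappa.$$

By (5.5), the values $F_k=F(\Delta_k,\eta_k,Q_k)$ satisfy $\|F_k\|\le C_2(k+k_0)^{-\nu}$, with $C_2$ independent of $\nu$.

Let $\Pi_-$ be the spectral projector of $J$ for the eigenvalues inside the unit circle, and let $\Pi_+=I-\Pi_-$. Define

$$\tilde\Delta_k=\sum_{j<k}J^{k-1-j}\Pi_-F_j-\sum_{j\ge k}J^{k-1-j}\Pi_+F_j.$$

The powers in the first sum decay geometrically. Those in the second are bounded, by Lemma 5.1. Hence

$$\|\tilde\Delta_k\|\le\Big(\frac{C_\nu'}{k_0}+\frac{C_3}{\nu-1}\Big)(k+k_0)^{1-\nu},$$

with $C_3$ independent of $\nu$.

Choose $\nu$ large and then $k_0$ large. The map $\Delta\mapsto\tilde\Delta$ then takes $\mathcal S$ into itself. In the product topology this map is continuous, and $\mathcal S$ is compact and convex. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $\Delta_{k+1}=J\Delta_k+F_k$, so it is an orbit with the required bound.

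Finally, (5.4) gives $1/\eta_k=\kappa(k+k_0)+O(\log(k+k_0))$. Therefore

$$\log\frac{\zeta_{k+1}}{\zeta_k}=-\frac{\gamma}{k+k_0}+O\Big(\frac{\log(k+k_0)}{(k+k_0)^2}\Big).$$

Summation proves the last assertion. □

**Theorem 5.3.** Let (P) be a quadratic program satisfying Assumption A, with $m\ge1$ and $d\ge2$. Let $0<\beta\le\frac12$, and let $\delta>0$ be small. For every sufficiently large $k_0$ there is a $\delta$-run of D($\beta$) such that

$$\theta_k\ge c\,\frac{k_0^{\beta}}{(k+k_0)^{1+\beta}}\quad\text{for all }k\ge0,\tag{5.6}$$

where $c$ does not depend on $k_0$, and such that

$$k^{1+\beta}\theta_k\ \text{ converges to a finite positive limit.}\tag{5.7}$$

If $n=3$ and $\beta\le0.3$, then (5.7) holds for all $(x^0,A_0)$ in a neighborhood of the starting data of this run.

*Proof.* By Lemma 3.1, the runs on (P) are those on the problem of minimizing $\frac12\|x\|^2$ over $T$. Choose two directions in $T$ and one in $T^\perp$, and let $A_0$ be the identity on the orthogonal complement of their span. By (3.2) and (3.3), this reduces the problem to (5.1).

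Take the initial state in Lemma 5.2, and form the corresponding $G$ and $v$. Put

$$A_0=\begin{pmatrix}I+G+vv^T&v\\v^T&1\end{pmatrix},$$

and let $x^0$ be a small multiple of $(I+G)^{-1}u$. Then $\|E_0\|_F\le C\sqrt{Q_0}$. A small $Q_0$, independent of $k_0$, therefore gives a $\delta$-run.

By (5.2),

$$\theta_k=\frac{\|(I+G_k)^{-1}G_ku^k\|}{\|(I+G_k)^{-1}u^k\|}=\frac{\zeta_k}{\beta}\Big(1+O\Big(\frac1{k+k_0}\Big)\Big).$$

Since $\zeta_0=\beta^3Q_0/(\kappa k_0)$, Lemma 5.2 gives (5.6) and (5.7).

Now let $n=3$ and $\beta\le0.3$. Choose a norm in which $J$ is a contraction. For a small $r_1$ and a much smaller $r_2$, formula (5.4) shows that the open set

$$\|V\|<r_1,\qquad0<\eta<r_2,\qquad0<Q<1$$

is mapped into itself. On each orbit in this set, $\eta_k$ has order $1/k$, and $\|V_{k+1}\|\le\vartheta\|V_k\|+C\eta_k$ for some $\vartheta<1$. Thus $V_k=O(1/k)$. The last paragraph of the proof of Lemma 5.2 now gives (5.7).

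For large $k_0$, the run constructed above lies in this set. For any nearby $(x^0,A_0)$, feasible or not, the point $x^1$ lies in $T$. The state at step 1 depends continuously on $(x^0,A_0)$, so it also lies in the set. □

We can now state the complete comparison.

**Theorem 5.4.** Let (P) satisfy Assumption A, let $0\le\beta\le\frac12$, and let $\delta>0$ be sufficiently small. There are positive constants $c$ and $C$, depending on (P), $\beta$ and $\delta$, such that the following hold for every $k\ge1$.

(a) Algorithm P($\beta$) satisfies $W_k\le e^{-ck^2}$.

(b) If $\beta=0$, or $m=0$, or $d\le1$, then Algorithm D($\beta$) satisfies $W_k\le e^{-ck^2}$.

(c) If $\beta>0$, $m\ge1$ and $d\ge2$, then Algorithm D($\beta$) satisfies

$$(c/k)^k\le W_k\le(C/k)^k.$$

*Proof.* By Theorems 3.2 and 4.3, only the lower bound in (c) remains.

Fix $k$. Apply Theorem 5.3 to the problem of minimizing $\frac12\|x\|^2$ over $T$, with $k_0$ equal to a fixed large multiple of $k$. This gives a run $(x^j,A_j)$ with $\theta_j\ge c/k$ for all $j<k$.

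Now run D($\beta$) on (P) from $(tx^0,A_0)$, where $0<t\le1$, and denote the result by $(x^j(t),A_j(t))$. Equation (3.2) can be written as

$$\big(I+\Pi(B_j-I)\big)x^{j+1}=\Pi(B_j-I)x^j+O(\|x^j\|^2),$$

and the matrix on the left has a bounded inverse. The steps of the quadratic run are nonzero. Together with (3.3), this shows by induction on $j\le k$ that

$$x^j(t)/t\to x^j,\qquad A_j(t)\to A_j\qquad\text{as }t\to0.$$

Hence $W_k\ge\|x^k\|/\|x^0\|\ge(c/k)^k$. □

## 6. Comments

(1) The loss of speed comes from the way the matrix is updated. One can store $A_k=B_k^{-1}$ for the matrices of P($\beta$), update it by the Sherman–Morrison–Woodbury formula, and solve the dual subproblem (2.2). This reproduces the iterates of P($\beta$), and hence their rate. Fletcher's duality does not preserve the rate because the constraints act on $B$ by taking a block, but on $A$ by taking a Schur complement. By (4.1), the update along a tangent direction commutes with the first operation for every $\beta$. In general it commutes with the second only for $\beta=0$.

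(2) Han also lists the update $\bar A=A+(ry^T+yr^T)/(2y^Ty)$, his formula (5.14). It is a gradient step over symmetric matrices for the loss $\|Ay-s\|^2/(2\|y\|^2)$, the inverse counterpart of the loss used in [10]. On (5.1) we have $y=s$, so this update coincides with (1.1) and has the same runs with $\theta_k$ of order $k^{-3/2}$.

(3) For equality constraints, Han removes the positive definiteness assumption by adding a sufficiently large multiple of $\|h\|^2$ to the objective. Under second-order sufficiency and Assumption A(a, b), the modified problem satisfies Assumption A with the same $m$ and $d$. Theorem 5.4 applies to it, so no such fixed penalty parameter closes the gap.

(4) The starting data in Theorem 5.4(c) depend on $k$, as is usual for worst-case bounds. For single runs we have summability of $\theta_k$ on the one hand and the exponent $1+\beta$ on the other. We do not know whether a smaller exponent can occur. For $\beta=\frac12$ the matrix $J$ has an eigenvalue below $-1$, and we do not claim that slow runs are typical for that update. No numerical experiments were performed.
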